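# A short proof of Major's tail estimate for the supremum of a class of sums of i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** Major estimated the tail of $\sup_f|\sum_{j=1}^n f(\xi_j)|$ for i.i.d. variables $\xi_j$ and a countable class of centred functions which are bounded by 1 and have polynomially increasing covering numbers. Above an explicit level, this tail obeys a Poisson-type bound of the same form as the tail of a single sum. We give a short proof of this theorem in all three of its cases. We draw two samples from one random table and estimate the probability of one event in two ways, using only the Cauchy–Schwarz and Markov inequalities. A separate section deduces the Gaussian extension of the theorem by the usual chaining argument.

## 1. The problem and the classes of functions considered

Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent random variables with common distribution $\mu$ on a measurable space $(X,\mathcal X)$. Let $\mathcal F$ be a countable class of measurable functions such that, for some $0\le\sigma\le1$,

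$$
\sup_{x\in X}|f(x)|\le1,\qquad \int f\,d\mu=0,\qquad \int f^2\,d\mu\le\sigma^2\qquad\text{for all } f\in\mathcal F. \tag{1}
$$

Write

$$
T(f)=\sum_{j=1}^n f(\xi_j),\qquad S_n(f)=\frac{T(f)}{\sqrt n}.
$$

The question is from which level on $\sup_{f\in\mathcal F}|S_n(f)|$ satisfies essentially the same tail bound as one of its terms. The answer depends on the size of $\mathcal F$, which is measured as follows.

**Definition of polynomially increasing covering numbers.** The class $\mathcal F$ has polynomially increasing covering numbers with parameter $D\ge1$ and exponent $L\ge1$ if the following holds for every probability measure $\nu$ on $(X,\mathcal X)$ and every $0<\varepsilon\le1$. There are $f_1,\dots,f_m\in\mathcal F$, $m\le D\varepsilon^{-L}$, such that $\min_i\int|f-f_i|\,d\nu\le\varepsilon$ for each $f\in\mathcal F$.

Assigning each $f$ to a nearest $f_i$, we see that for all such $\nu$ and $\varepsilon$,

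$$
\mathcal F\text{ can be split into at most }D\varepsilon^{-L}\text{ parts of }L_1(\nu)\text{-diameter at most }2\varepsilon. \tag{2}
$$

## 2. An example and the results

The example discussed in [7] shows where the difficulty lies.

**Example.** Let $\mu$ be uniform on $[0,1)$, and let $k=\sigma^{-2}$ be an integer. Cut $[0,1)$ into $k$ equal intervals, and let $\mathcal F$ consist of their indicator functions minus $\sigma^2$. For a fixed $f$ we have $T(f)=-n\sigma^2$ with probability at least $1-n\sigma^2$. Any two of the functions are within $2\sigma^2$ of each other in $L_1(\mu)$. Nevertheless $\sup_fT(f)\ge1-n\sigma^2$ always holds, because $\xi_1$ lies in one of the intervals.

Thus approximation in $L_1(\mu)$ does not by itself control a function chosen after the sample has been seen. The main result of [7] (see also [8]) bounds the effect of such a choice. We prove it with explicit constants, which we have not tried to optimize.

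**Theorem (Major).** *Let $n\ge2$, and let the countable class $\mathcal F$ satisfy (1) and have polynomially increasing covering numbers with parameter $D\ge1$ and exponent $L\ge1$. Then*

$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge v\Big)\le 2\exp\Big\{-\frac18\sqrt n\,v\log\frac{v}{\sqrt n\sigma^2}\Big\}\qquad\text{for all }v\ge u(\sigma),
$$

*where, with $K=12800$,*

1. *$u(\sigma)=\frac K{\sqrt n}\Big(L+\frac{\log D}{\log n}\Big)$ if $\sigma^2\le n^{-400}$;*
2. *$u(\sigma)=\frac K{\sqrt n}\Big(L\frac{\log n}{\log(\frac{\log n}{n\sigma^2})}+\log D\Big)$ if $n^{-400}<\sigma^2\le\frac{\log n}{8n}$;*
3. *$u(\sigma)=\frac K{\sqrt n}\big(n\sigma^2+L\log n+\log D\big)$ if $\frac{\log n}{8n}<\sigma^2\le1$.*

If $\sigma=0$, the bound is read as $0$. It holds because the countably many sums vanish almost surely. From now on $\sigma>0$.

In [7] the Theorem is accompanied by an earlier, Gaussian estimate for lower levels. We include it for completeness.

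**Extension of the Theorem.** *Under the conditions of the Theorem, put $H=L\log\frac2\sigma+\log D$. Then*

$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge v\Big)\le6\exp\Big\{-\frac{v^2}{(130\sigma)^2}\Big\}\qquad\text{if }130\,\sigma\sqrt H\le v\le\sqrt n\sigma^2 .
$$

This contains the version in [7], since $\sqrt H\le L^{3/4}\log^{1/2}\frac2\sigma+(\log D)^{1/2}$.

All three cases of the Theorem follow by substitution from one inequality.

**Proposition.** *Let a countable class $\mathcal F$ satisfy (1) with $0<\sigma\le1$, and have property (2). Then for all $s\ge2n\sigma^2$,*

$$
P\Big(\sup_{f\in\mathcal F}|T(f)|>s+4n\sigma^2\Big)\le2D\sigma^{-4L}\Big(\frac{2en\sigma^2}{s}\Big)^{s}. \tag{3}
$$

For comparison, Bennett's inequality gives $P(|T(f)|>s)\le2(en\sigma^2/s)^s$ for a single function.

To prove (3), we choose a function with a large sum on one sample and evaluate it on a second sample, drawn from the same finite table. On this table there are few essentially different functions, so the second sum is fairly often large too. On the other hand, the two samples have few points in common, so the second sum behaves like the sum of a function fixed in advance.

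## 3. The proof of the Proposition

Put $k=\lceil\sigma^{-2}\rceil$, so that $\sigma^{-2}\le k\le2\sigma^{-2}$. Let $W$ be a table with $n$ rows and $k$ columns whose entries are independent with distribution $\mu$. In each row $j$ choose two positions uniformly at random, with repetition allowed, and call the entries found there $\xi_j$ and $\xi_j'$. All $2n$ choices are independent of each other and of $W$.

The sample $\xi=(\xi_1,\dots,\xi_n)$ is i.i.d. with distribution $\mu$, so we may use it to prove (3). Write $T'(f)=\sum_jf(\xi'_j)$. The two samples have the following properties.

**(a)** Given $W$, the samples $\xi$ and $\xi'$ are independent and identically distributed.

**(b)** Given $\xi$ alone, the variables $\xi'_j$ are independent, and $\xi_j'$ has distribution $\frac1k\delta_{\xi_j}+(1-\frac1k)\mu$.

Property (a) holds by construction. For (b), note that the pairs $(\xi_j,\xi_j')$ are independent. In each row the two positions coincide with probability $1/k$, and otherwise they carry two independent variables with distribution $\mu$.

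Enumerate $\mathcal F$. On the event

$$
B=\Big\{\sup_{f\in\mathcal F}T(f)>s+4n\sigma^2\Big\}
$$

let $g$ be the first function with $T(g)>s+4n\sigma^2$. Both $B$ and $g$ depend only on $\xi$. Define $B'$ and $g'$ from $\xi'$ in the same way. We estimate the probability of

$$
G=B\cap\{T'(g)>s\}
$$

from both sides.

*The lower bound.* Fix $W$, and let $\nu$ be the empirical distribution of its $nk$ entries. By (2) with $\varepsilon=\sigma^4$, split $\mathcal F$ into parts $\mathcal D_1,\dots,\mathcal D_m$, where $m\le M:=D\sigma^{-4L}$. If $B$ and $B'$ both occur and $g,g'$ lie in the same part, then

$$
|T'(g)-T'(g')|\le nk\int|g-g'|\,d\nu\le2nk\sigma^4\le4n\sigma^2,
$$

so $G$ occurs. Hence, by (a) and the Cauchy–Schwarz inequality,

$$
P(G\mid W)\ \ge\ \sum_{i=1}^mP(B,\ g\in\mathcal D_i\mid W)^2\ \ge\ \frac{P(B\mid W)^2}{M}.
$$

The two outer expressions do not involve the partition, so it need not be chosen measurably in $W$. Taking expectations and using Cauchy–Schwarz again, we get

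$$
P(G)\ge\frac{P(B)^2}{M}. \tag{4}
$$

*The upper bound.* Now fix only $\xi$, and suppose that $B$ occurs. Then $g$ is a fixed element of $\mathcal F$. For $\lambda\ge0$ and $|y|\le1$ the power series of the exponential gives $e^{\lambda y}\le1+\lambda y+y^2e^\lambda$. By (b) and (1),

$$
E\big(e^{\lambda g(\xi_j')}\mid\xi\big)\le\frac{e^\lambda}k+1+\sigma^2e^\lambda\le\exp\{2\sigma^2e^\lambda\}.
$$

Multiply over $j$ and apply Markov's inequality with $e^\lambda=s/(2n\sigma^2)\ge1$. This gives

$$
P(T'(g)>s\mid\xi)\le\exp\{2n\sigma^2e^\lambda-\lambda s\}=\Big(\frac{2en\sigma^2}s\Big)^s\qquad\text{on }B.
$$

Integrating over $B$, we obtain

$$
P(G)\le P(B)\Big(\frac{2en\sigma^2}s\Big)^s. \tag{5}
$$

By (4) and (5), $P(B)\le M(2en\sigma^2/s)^s$. The same bound holds for the class $-\mathcal F$, and adding the two gives (3). ∎

## 4. The proof of the Theorem

Put $t=\sqrt n\,v$ and $r=t/(n\sigma^2)$. We must show that $P(\sup_f|T(f)|\ge t)\le2r^{-t/8}$. In each of the three cases, $v\ge u(\sigma)$ implies

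$$
r\ge128,\qquad t\ge32L,\qquad t\log r\ge32(L\log n+\log D). \tag{6}
$$

*Case 1.* Here $t\ge K(L+\frac{\log D}{\log n})$ and $r\ge tn^{399}\ge Kn$, which gives (6).

*Case 2.* Put $z=\frac{\log n}{n\sigma^2}$, so that $8\le z\le n^{400}$. Then $t\ge KL\frac{\log n}{\log z}\ge\frac{KL}{400}=32L$ and $r\ge\frac{Kz}{\log z}\ge K\sqrt z$. Hence $\log r\ge\frac12\log z\ge1$, and $t\log r\ge\frac K2L\log n+K\log D$.

*Case 3.* Here $r\ge K$ and $t\ge K(L\log n+\log D)$, which gives (6) since $n\ge2$.

Apply (3) with $s=t/2$. As $r>8$, we have $s\ge2n\sigma^2$ and $s+4n\sigma^2<t$. Therefore

$$
P\Big(\sup_{f\in\mathcal F}|T(f)|\ge t\Big)\le2D\sigma^{-4L}\Big(\frac{4e}r\Big)^{t/2}\le2D\sigma^{-4L}\,r^{-t/4},
$$

where we used $(4e)^2<128\le r$. Finally, $\sigma^{-2}=rn/t\le rn$, so (6) yields

$$
D\sigma^{-4L}\le r^{2L}\cdot Dn^{2L}\le r^{t/16}\cdot r^{t/16}=r^{t/8}.
$$

The probability is thus at most $2r^{-t/8}$. ∎

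## 5. The proof of the Extension

This section is not needed for the Theorem. It is the classical chaining argument, with the Proposition applied to the last term of the chain. We use Bernstein's inequality in the following form ([2], Theorem 2.10). If $|h|\le b$, $\int h\,d\mu=0$ and $\int h^2d\mu\le V$, then

$$
P\Big(|T(h)|>\sqrt{2nVy}+\frac{by}3\Big)\le2e^{-y}\qquad\text{for all }y>0. \tag{7}
$$

Put $x=v^2/(130\sigma)^2$ and $w=\sigma\sqrt{nx}$. Then $\log2\le H\le x\le n\sigma^2$, and we must show that $P(\sup_f|T(f)|\ge130w)\le6e^{-x}$.

For $i\ge0$ let $\sigma_i=2^{-i}\sigma$ and $x_i=(i+1)x$. Since $x\ge H$, we have $D\sigma_i^{-2L}\le e^{2x_i}$. So there are maps $\pi_i:\mathcal F\to\mathcal F$, taking at most $e^{2x_i}$ values, such that $\int|f-\pi_if|\,d\mu\le\sigma_i^2$ for all $f$.

Let $J\ge0$ be the least integer with $n\sigma_J^2\le x$. Its minimality, together with $x\le n\sigma^2$, gives $2^Jx\le2w$. As $i+1\le2^i$, it follows that $x_J\le2w$ and $\sum_{i=0}^Jx_i\le4w$. With $\pi_{-1}f=0$, write

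$$
f=\sum_{i=0}^J(\pi_if-\pi_{i-1}f)+(f-\pi_Jf).
$$

*The links of the chain.* For each $i$ there are at most $e^{4x_i}$ functions $h=\pi_if-\pi_{i-1}f$. They are centred and satisfy $|h|\le2$ and $\int h^2d\mu\le10\sigma_i^2$. The last bound follows from (1) if $i=0$, and from $h^2\le2|h|$ if $i\ge1$. Apply (7) to each of them with $y=5x_i$. Outside an event of probability at most $\sum_i2e^{-x_i}\le4e^{-x}$, all $f\in\mathcal F$ satisfy

$$
|T(\pi_Jf)|\le\sum_{i=0}^J\Big(10\cdot2^{-i}\sqrt{i+1}\,w+\frac{10}3x_i\Big)\le40w+\frac{40}3w<54w.
$$

*The last term.* The class $\{(f-\pi_Jf)/2:f\in\mathcal F\}$ satisfies (1) with $\sigma_J$ in place of $\sigma$. It has property (2) with $De^{2x_J}$ in place of $D$, as one sees by subdividing the parts of $\mathcal F$ according to the value of $\pi_J$. Apply (3) to this class with $s=15x_J$. We have $n\sigma_J^2\le x_J$, so $2en\sigma_J^2/s\le2e/15<e^{-1}$. Also $De^{2x_J}\sigma_J^{-4L}\le e^{6x_J}$. Hence, outside an event of probability at most $2e^{-9x_J}\le2e^{-x}$, all $f\in\mathcal F$ satisfy

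$$
|T(f-\pi_Jf)|\le2(15x_J+4x_J)\le76w.
$$

Together these estimates give $\sup_f|T(f)|<130w$ with probability at least $1-6e^{-x}$. ∎

## 6. Remarks on earlier methods

**The original proof.** The only earlier proof of the whole Theorem that we know is Major's [7, 8]. It takes a net in $L_1(\mu)$ and applies Bennett's inequality to its elements. The main work is to control the approximation error, and this is done in the separate paper [9]. That paper uses an induction over finite spaces of doubling size, in which each step rests on random halving and Hoeffding's inequality. It then decomposes the functions into dyadic levels and passes to general spaces by approximation.

Section 3 replaces all of these steps. The partition is taken with respect to the empirical distribution of the table, so the approximation error is at most $4n\sigma^2$ for every outcome. The variance condition is used only after the table has been averaged out, so no uniform bound on empirical variances is needed.

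**Concentration and symmetrization.** A standard alternative combines Talagrand's concentration inequality [12] with an entropy bound for $E\sup_f|T(f)|$, such as that of Giné and Koltchinskii [5]. This gives estimates of the type of the Extension, for which we claim no novelty. However, that bound on the expectation is of order $\sigma\sqrt{nH}+H$, so this route says nothing at levels $t=\sqrt n\,v$ below the order $\log\frac1\sigma$. For bounded $D$ and $L$, the Theorem starts at a bounded $t$ in case 1, and at $t$ of order $\log n/\log\log n$ when $\sigma^2=1/n$. The symmetrization bounds of Baraud [1] and Portier [11], for related classes of functions, contain a term of order $\log n$ and do not reach these levels either.

**The origin of the ingredients.** Introducing extra sample points and counting the functions on the enlarged sample is the idea of Vapnik and Chervonenkis [13]. Auxiliary samples much larger than the original one were used by Devroye [4], by Komlós, Pach and Woeginger [6], and by Catoni [3]. The pair in (b) is the usual pair of correlated copies from the study of noise operators on product spaces. Comparing two conditionally independent samples through their overlap is also a known device. It appears, for instance, in the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [10]. What we add is the double estimate (4), (5) for the function selected by the first sample, which we have not seen used for this problem.
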